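\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}

\title{Two Identical Markets Beat One: Optimal Collusion of\\ Patient Firms under Independent Private Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two firms repeatedly play a fixed finite set of prisoners' dilemmas, one per market. They observe each other through noisy private signals that are conditionally independent across firms and markets. Multimarket contact is known to be able to improve on the best belief-free equilibrium of one market, but that benchmark is not optimal for patient firms. We compare optimal equilibria, with no restriction on strategies. As the discount factor $\delta$ tends to one, the least equilibrium loss from full collusion lies between $\kappa-o(1)$ and $1+o(1)$ times
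$\sqrt{\sum_m\lambda_m^2}\,\sqrt{(1-\delta)/(2\log\frac1{1-\delta})}$.
Here $\lambda_m$ is an explicit index of market $m$, and $\kappa>1/\sqrt2$. Hence, for sufficiently patient firms, two identical markets sustain a higher joint profit per market than every equilibrium of one market. If in each market a defector gains at most a third of what its rival loses, then $\kappa=1$. In that case the least loss is determined asymptotically, and losses add in squares across markets. The lower bounds allow the firms to communicate. The equilibria behind the upper bound use no communication.
\end{abstract}

\section{Introduction}

Does the best equilibrium of two repeated games, played together, beat the best equilibria of the same games played apart? For firms that meet in several markets, this asks whether \emph{multimarket contact} facilitates collusion. With identical markets and perfect monitoring it does not \cite{BW}. With noisy public signals it can \cite{Mat01,KO}.

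Iwasaki, Sekiguchi, Yamamoto, and Yokoo \cite{ISYY} take up the question under \emph{private} monitoring, which is the natural model of secret price cuts. Each market is a prisoners' dilemma (PD). They construct a two-state strategy, called gEV, that can earn more per market than the Ely--V\"alim\"aki (EV) strategy \cite{EV}, the best belief-free equilibrium of one market. They leave two problems open: optimality among general equilibria, and asymmetric markets.

The first problem is central, because EV is not the best that one market can do. With conditionally independent signals, patient players approach full collusion even in a single PD \cite{Mat04}, whereas the losses of EV and gEV stay bounded away from zero. To show that a second market helps such players, one must bound \emph{every} equilibrium of one market, and bound it tightly enough that a two-market construction can pass it. The difficulty is that equilibria under private monitoring have no known tractable recursive description.

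We carry out this comparison for a fixed set of possibly asymmetric markets, conditionally independent signals, and $\delta\to1$. Let $x_m$ be the gain from defecting against a cooperator in market $m$, and let $p_m$ be the accuracy of the signals there. Put
\begin{equation}\label{eq:Lambda}
\lambda_m=\frac{x_m\sqrt{p_m(1-p_m)}}{2p_m-1},\qquad
\Lambda(\delta)=\sqrt{\sum_m\lambda_m^2}\;\sqrt{\frac{1-\delta}{2\log\frac1{1-\delta}}}.
\end{equation}
Let $k<1$ be the largest ratio, over markets, of a defector's gain to the victim's loss.

We construct sequential equilibria in which each player loses at most $(1+o(1))\Lambda(\delta)$ relative to full collusion. If $k\le1/3$, no Nash equilibrium has an asymptotically smaller average loss. Then, for patient players, joining any two groups of markets strictly helps, and $M$ identical markets divide the per-market loss by $\sqrt M$. For every $k<1$, our lower bound is within a factor strictly less than $\sqrt2$ of the construction. This suffices to show that two identical markets beat one. We do not determine the exact constant when $k>1/3$.

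The order of magnitude $\sqrt{(1-\delta)/\log(1/(1-\delta))}$ is due to Sugaya and Wolitzky \cite{SW25}. It is the same for one market as for two, so it cannot detect the effect of contact. Our lower bound uses a constraint that is absent when a mediator sees the signals: a player is free to act as if she had received different ones. We combine this constraint with the usual ones, using multipliers that each player computes from her own history on many time scales.

The construction also settles how mild punishment can be, a concern raised in \cite{ISYY}. If any equilibrium keeps a given set of markets cooperative forever, then patient players can keep that set cooperative and still lose at most $(1+o(1))\Lambda(\delta)$.

\section{Model}

Players 1 and 2 meet in markets $m=1,\dots,M$ in periods $t=0,1,\dots$. We write $i$ for one player (she) and $j$ for the other (he). In market $m$ and period $t$, player $i$ chooses $a_i^m(t)\in\{C,D\}$. The expected stage payoffs $(g_1^m,g_2^m)$ are
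\begin{center}
\begin{tabular}{|c|c|c|}\hline
 & $C$ & $D$\\\hline
$C$ & $c_m,\ c_m$ & $-y_m,\ c_m+x_m$\\\hline
$D$ & $c_m+x_m,\ -y_m$ & $0,\ 0$\\\hline
\end{tabular}
\end{center}
where $c_m,x_m,y_m>0$. We assume that mutual cooperation is the unique maximizer of the joint payoff, that is,
\[
k=\max_m\frac{x_m}{c_m+y_m}<1.
\]
After each period, player $j$ privately receives a signal $\omega_j^m(t)\in\{g,b\}$ in each market. With probability $p_m\in(1/2,1)$ it is correct, meaning $g$ if $a_i^m(t)=C$ and $b$ if $a_i^m(t)=D$. Errors are independent across players, markets, and periods. A player observes only her own actions and signals. The model of \cite{ISYY} has identical markets with $c_m=1$. It also permits correlation between the two players' errors, which we exclude.

A strategy maps private histories to distributions on $\{C,D\}^M$. Player $i$ maximizes the expectation of
\[
U_i=(1-\delta)\sum_{t\ge0}\delta^t\sum_m g_i^m\big(a^m(t)\big).
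\]

\subsection{Equilibrium Loss}

Full collusion pays $W=\sum_mc_m$ to each player. The \emph{least loss} is
\[
L(\delta)=\inf\big\{W-\tfrac12\E[U_1+U_2]\big\},
\]
where the infimum is over all Nash equilibria. When every signal profile has positive probability under every action profile, each Nash equilibrium has the same outcome distribution as some sequential equilibrium \cite{Sek97,MS}. So $L(\delta)$ is also the least loss over sequential equilibria, and it suffices to construct Nash equilibria.

In the game \emph{with communication}, the players may also exchange payoff-irrelevant messages between periods. They may do so directly or through a mediator who observes only messages.

\subsection{Scores}

The markets are fixed throughout, and all limits are taken as $\delta\to1$. Write
\[
r=1-\delta,\qquad \theta=\sqrt{\log(1/r)},\qquad \sigma_m^2=\frac{p_m(1-p_m)}{(2p_m-1)^2},\qquad v^2=\frac{r}{1+\delta}\sum_m\lambda_m^2 .
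\]
Then $\Lambda(\delta)\sim v/\theta$. A quantity is \emph{negligible}, written $\negl$, if it is $O(r^n)$ for every $n$, uniformly over strategies and histories.

Call a pair $(t,m)$ a \emph{cell}. Defecting against a cooperator in that cell gains $\gamma_{tm}=r\delta^tx_m$. Player $j$ can compute the following \emph{score} of player $i$:
\[
Y^i_{tm}=\gamma_{tm}\,\frac{\one\{\omega_j^m(t)=b\}-(1-p_m)}{2p_m-1}.
\]
Given the past and the current actions, the scores of a period are independent. The mean of $Y^i_{tm}$ is $0$ if $i$ cooperates in the cell and $\gamma_{tm}$ if she defects. Its variance is $\gamma_{tm}^2\sigma_m^2$ in both cases. Direct calculation gives
\begin{equation}\label{eq:score}
\sum_m\gamma_{tm}^2\sigma_m^2=v^2(\delta^{2t}-\delta^{2t+2}),\qquad
Y^i_{tm}=\gamma_{tm}\sigma_m^2\left(\frac{\Pr(\omega_j^m(t)\mid D)}{\Pr(\omega_j^m(t)\mid C)}-1\right).
\end{equation}
Let $\alpha=\sqrt r\,\theta^2$. By Hoeffding's inequality, under any fixed sequence of actions, a sum of scores over distinct cells is within $\alpha$ of its mean except with negligible probability. The same holds if $y_m$ replaces $x_m$ in the scores.

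\section{Block EV Strategy}

We first build a two-state automaton with loss $O(\alpha)$. It will deliver the continuation payoffs of our main strategy. It follows Matsushima's idea \cite{Mat04} of running the EV strategy on long blocks. As in \cite{ISYY}, the markets are split into a set $A$, where the players always cooperate, and a set $B$, where they punish. We require
\begin{equation}\label{eq:mild}
\sum_{m\in A}x_m<\sum_{m\in B}c_m ,
\end{equation}
which always holds for $A=\emptyset$. Choose $\tau>0$ with
\begin{equation}\label{eq:tau}
(e^\tau-1)\sum_m(x_m+y_m)<\frac12\Big(\sum_{m\in B}c_m-\sum_{m\in A}x_m\Big).
\end{equation}
A \emph{block} consists of $T=\lfloor\tau/r\rfloor$ periods, and $\Delta=\delta^T\to e^{-\tau}$. Within a block, we count time from the start of the block.

Let $S$ be the set of cells of a block in which player $i$ defects, and let $\E_S$ be the expectation over $j$'s signals given $S$. Let $S_B$ consist of all cells in the $B$ markets. The sets $\emptyset$ and $S_B$ are called \emph{standard}.

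Let $G_A(S)$ and $G_B(S)$ be the sums of $\gamma_{tm}$ over the cells of $S$ in $A$ and in $B$. Let $Z_A$ and $Z_B$ be the sums of $i$'s scores over all cells of the block in $A$ and in $B$. Define $G'_B$ and $Z'_B$ like $G_B$ and $Z_B$, with $y_m$ in place of $x_m$. The mean of each statistic is the corresponding gain. A bar denotes the maximum over $S$; for example, $\bar G_B=(1-\Delta)\sum_Bx_m$. Put
\[
G=G_A+G_B,\qquad G'=G_A+G'_B,\qquad Z=Z_A+Z_B,\qquad W_A=\sum_{m\in A}c_m .
\]
If $j$ cooperates everywhere, $i$ earns $(1-\Delta)W+G(S)$ in the block. If he defects exactly on $S_B$, she earns $(1-\Delta)W_A-\bar G'_B+G'(S)$.

Let $f_H(z)=\min\{2(z+\alpha)^+,H\}$. For caps $H$ and $H'$, define the \emph{fines}
\[
F_A=f_{\bar G_A+8\alpha}(Z_A),\qquad F_R=F_A+f_H(Z_B),\qquad F_P=F_A+f_{H'}(Z'_B).
\]

\begin{lemma}\label{lem:fines}
For $\delta$ near one, there are caps $H=\bar G_B+O(\alpha)$ and $H'=\bar G'_B+O(\alpha)$ with the following properties. Each fine has expectation $O(\alpha)$ under $\E_\emptyset$. The quantities
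\begin{equation}\label{eq:net}
G(S)-(\E_SF_R-\E_\emptyset F_R)\qquad\text{and}\qquad G'(S)-(\E_SF_P-\E_\emptyset F_P)
\end{equation}
are zero if $S$ is standard and at most $-\Omega(r)$ otherwise. The quantity $G_A(S)-(\E_SF_A-\E_\emptyset F_A)$ is zero if $S\subseteq S_B$ and at most $-\Omega(r)$ otherwise.
\end{lemma}

The proof is in Appendix~\ref{app:fines}. Let $\bar F=\bar G_A+8\alpha+H'$, an upper bound on $F_P$, and set
\[
V_R=W-\frac{\E_\emptyset F_R}{1-\Delta},\qquad V_P=W_A+\frac{\bar F-\bar G'_B-\E_\emptyset F_P}{1-\Delta}.
\]

\begin{definition}[Block EV Strategy]
In each block player $j$ is at state $R$ or $P$. At $R$ he cooperates everywhere, and then moves to $P$ with probability $F_R/(\Delta(V_R-V_P))$. At $P$ he defects exactly on $S_B$, and then moves to $R$ with probability $(\bar F-F_P)/(\Delta(V_R-V_P))$. To \emph{start with promise} $w\in[V_P,V_R]$ is to start at $R$ with probability $(w-V_P)/(V_R-V_P)$ and at $P$ otherwise.
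\end{definition}

We call $V_R$ and $V_P$ the \emph{promises} of the two states. The \emph{excess} of $S$ at a state is $i$'s block payoff, plus $\Delta$ times the expected next promise, minus the current promise.

\begin{proposition}\label{prop:block}
For $\delta$ near one, both switching probabilities lie in $[0,1/2]$, and $V_R=W-O(\alpha)$. At either state, the excess is zero for standard sets and at most $-\Omega(r)$ for all other sets.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:fines} gives $V_R=W-O(\alpha)$ and $V_P=W_A+\sum_Ax_m+O(\alpha)$. So $V_R-V_P$ tends to $\sum_Bc_m-\sum_Ax_m$. The numerators of the switching probabilities lie between $0$ and $(1-\Delta)\sum_m(x_m+y_m)+O(\alpha)$, and Eq.~\ref{eq:tau} gives the first claim. By the choice of $V_R$ and $V_P$, the two excesses are the quantities in Eq.~\ref{eq:net}.
\end{proof}

\section{Long-Review Equilibrium and the Least Loss}

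The block strategy pays for a test against small deviations in every block. Our main strategy postpones this test and applies it once, to a record that covers almost all of the discounted horizon. Until then, each block has only a crude alarm against large deviations.

Fix $\varepsilon\in(0,1/2)$. Let $K$ be the least integer with $\Delta^K\le\theta^{-4}$, so that $K=O(\log\theta)$. Let $Z^{(n)}$ be the statistic $Z$ of block $n$. Player $i$'s \emph{record} before block $n$ is $\Xi_n=\sum_{l<n}\Delta^lZ^{(l)}$, the sum of her scores with time counted from period $0$. Put
\[
h=r^{1/4},\qquad \chi=\frac{(1-\varepsilon)\theta}{v},\qquad \bar\Psi=\frac{\Delta^K}{\theta},\qquad
\Psi(z)=\min\left\{\bar\Psi,\ \frac{1+2\varepsilon}{\chi}\cdot\frac{e^{\chi z}}{\E_\emptyset e^{\chi\Xi_K}}\right\}.
\]
Here $\E_S$ is extended to sets $S$ of cells in the first $K$ blocks. Let $V_K(z)=V_R-\Delta^{-K}\Psi(z)$. For $n=K-1,\dots,0$, let $V_n(z)$ and $w_n(z)$ solve the two linear equations
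\begin{equation}\label{eq:recursion}
V_n(z)=(1-\Delta)W+G(S)+\E_S\Big[\one\{Z<h\}\,\Delta V_{n+1}(z+\Delta^nZ)+\one\{Z\ge h\}\big(w_n(z)-F_A\big)\Big],
\end{equation}
one for each standard set $S$.

\begin{definition}[Long-Review Strategy]
Player $j$ begins in \emph{review}, where he cooperates everywhere. If $Z^{(n)}\ge h$ in a review block $n<K$, an \emph{alarm} occurs. He then leaves review and starts the block EV strategy with promise $(w_n(\Xi_n)-F_A)/\Delta$, where $F_A$ is computed from block $n$. If $K$ blocks pass without an alarm, he starts it with promise $V_K(\Xi_K)$.
\end{definition}

Our main theorem states how close this strategy comes to the best of all equilibria. Define
\[
\kappa(k)=\begin{cases}1&\text{if }k\le1/3,\\[2pt] \sqrt{1+k^2}\,/(1+k)&\text{if }1/3<k<1.\end{cases}
\]
Since $2(1+k^2)>(1+k)^2$, we always have $\kappa(k)>1/\sqrt2$.

\begin{theorem}\label{thm:main}
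For every fixed set of markets in our model,
\[
\kappa(k)\le\liminf_{\delta\to1}\frac{L(\delta)}{\Lambda(\delta)}\le\limsup_{\delta\to1}\frac{L(\delta)}{\Lambda(\delta)}\le1 .
\]
In particular, $L(\delta)\sim\Lambda(\delta)$ if $k\le1/3$. The same bounds hold in the game with communication.
\end{theorem}

\begin{corollary}\label{cor:contact}
Let $L_M(\delta)$ be the least loss with $M$ copies of a given market.
\begin{enumerate}
\item[(i)] For any $k<1$ and $M'\ge2M$, we have $L_{M'}(\delta)/M'<L_M(\delta)/M$ for all $\delta$ near one. This remains true if communication is allowed only in the game with $M$ markets.
\item[(ii)] If $k\le1/3$, the same holds for every $M'>M$, and $L_M(\delta)/M\sim L_1(\delta)/\sqrt M\sim L_1(\delta^{1/M})$.
\item[(iii)] Let two groups of possibly different markets each satisfy $k\le1/3$, and let their least losses be $L'$ and $L''$. The least loss of their union satisfies $L^2\sim L'^2+L''^2$. Hence $L<L'+L''$ for all $\delta$ near one.
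\end{enumerate}
\end{corollary}

The proof has two parts. Theorem~\ref{thm:lower} and Lemma~\ref{lem:rules} bound every equilibrium. Theorem~\ref{thm:upper} verifies the long-review strategy.

\subsection{A Bound on All Equilibria}

We reduce the lower bound to an inequality in four real variables. In it, $s_i$ stands for the recent noise in $i$'s scores and $d_i$ for her recent amount of defection. Player $i$ knows $d_i$ and the sum $s_j+d_j$, but she cannot separate the two parts of that sum.

\begin{definition}[Admissible Rule]\label{def:rule}
A \emph{rule} is a pair of bounded Lipschitz functions $\mu,\beta:\mathbb R\times[0,\infty)\to[0,\infty)$ that depend on their second argument $d$ only through $\min\{d,1\}$. It is \emph{$\bar k$-admissible} if, for all $s_1,s_2\in\mathbb R$ and $d_1,d_2\ge0$,
\begin{equation}\label{eq:admissible}
(\mu_1s_1+\beta_1s_2)-\bar k\,(\mu_2s_2+\beta_2s_1)\le(1-\bar k)\,\frac{1+s_1^2+s_2^2}{2},
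\end{equation}
where $\mu_i=\mu(s_j+d_j,d_i)$ and $\beta_i=\beta(s_j+d_j,d_i)$.
\end{definition}

By symmetry, Eq.~\ref{eq:admissible} then also holds with the players exchanged.

\begin{theorem}\label{thm:lower}
If $k\le\bar k<1$ and $(\mu,\beta)$ is $\bar k$-admissible, then $\liminf_{\delta\to1}L(\delta)/\Lambda(\delta)\ge\mu(0,0)$, with or without communication.
\end{theorem}

\begin{proof}
Fix an integer $q\ge5$ and put $\eta=q^{-1/2}$. Asymptotic notation may depend on $q$, whereas the constants $C_1,C_2,\dots$ do not. All estimates are uniform over equilibria.

Take a Nash equilibrium. Let $u_i=U_i-W$ and $\ell=-u_1-u_2$, so that its loss is $\E\ell/2$. Every outcome other than $(C,C)$ lowers the joint stage payoff. Hence
\begin{equation}\label{eq:ell}
\sum_{t,m}\gamma_{tm}\one\{a^m(t)\ne(C,C)\}\le C_1\ell,\qquad 0\le\ell\le C_1 .
\end{equation}
We may assume $\E\ell\le2\mu(0,0)v/\theta$, since otherwise the equilibrium already meets the bound. Let $\phi(t)=1-\delta^{2t}$. From now on, sums over cells range only over the finitely many periods with $\phi(t)<1-q^{-q}$.

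\medskip\noindent\emph{Step 1: a first-order condition.}
Let $N^i_{tm}=Y^i_{tm}\one\{a_i^m(t)=C\}$. Let $\mu_i(t),\beta_i(t)\ge0$ be bounded functions of $i$'s actions and signals before period $t$, and put
\[
Q_i=\frac1{v\theta}\sum_{t,m}\big(\mu_i(t)N^i_{tm}+\beta_i(t)N^j_{tm}\big).
\]
We claim that
\begin{equation}\label{eq:foc}
-\E[u_iQ_i]\ge\frac1{v\theta}\,\E\sum_{t,m}\mu_i(t)\,\gamma_{tm}^2\sigma_m^2\,\one\{a^m(t)=(C,C)\}.
\end{equation}

For small $\zeta>0$, let $i$ keep a recorded history and use it to run her equilibrium strategy, including any messages. She also computes $\mu_i(t)$ and $\beta_i(t)$ from it. In each cell she makes two independent changes:
\begin{itemize}
\item With probability $\zeta\mu_i(t)\gamma_{tm}\sigma_m^2$, she plays $D$ but records the prescribed action.
\item With probability $\zeta\beta_i(t)\gamma_{tm}\sigma_m^2$, she records a fresh draw from $\Pr(\cdot\mid D)$ in place of her signal.
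\end{itemize}
Consider the joint law of her recorded history and $j$'s history. By Eq.~\ref{eq:score} and the independence of errors, its density with respect to the equilibrium law is
\[
\prod_{t,m}\big(1+\zeta\mu_i(t)N^i_{tm}\big)\big(1+\zeta\beta_i(t)N^j_{tm}\big).
\]
Her true payoff is $U_i$ evaluated at her recorded actions, plus a gain whenever she overrides a prescribed $C$. That gain equals $\gamma_{tm}$ if $j$ cooperates and is positive otherwise. In equilibrium, the right derivative of her expected payoff at $\zeta=0$ is nonpositive. Since $\E Q_i=0$, this gives Eq.~\ref{eq:foc}.

\medskip\noindent\emph{Step 2: multipliers on $q$ time scales.}
At level $n=0,\dots,q$, divide $[0,1)$ into $q^n$ equal half-open intervals. For such an interval $I$, let $\sum_I$ denote the sum over cells with $\phi(t)\in I$. Define
\[
s_i(I)=\frac{\sum_IN^i_{tm}}{v\theta|I|},\qquad
d_i(I)=\frac{\sum_I\gamma_{tm}\one\{a_i^m(t)=D\}}{v\theta|I|},\qquad
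\hat s_i(I)=\frac{\sum_IY^i_{tm}}{v\theta|I|}.
\]
Once the periods of $I$ have passed, player $i$ knows $d_i(I)$ and $\hat s_j(I)$.

An interval $I$ of level $n\ge1$ is \emph{inner} if it is not the leftmost child of its parent. Let $I^-$ then be its left neighbor. If $\phi(t)$ lies in an inner interval $I$ of level $n$, the level-$n$ multipliers are
\[
\mu_i(t)=\mu\big(\hat s_j(I^-),d_i(I^-)\big),\qquad \beta_i(t)=\beta\big(\hat s_j(I^-),d_i(I^-)\big).
\]
In all other periods they are zero. Let $Q_i^n$ be the resulting $Q_i$, and let $\bar Q_i=\frac1q\sum_{n=1}^qQ_i^n$.

By Eq.~\ref{eq:ell}, $\E d_i(I)=O(\theta^{-2})$. Also, $\hat s_i(I)-d_i(I)$ is a martingale sum with variance $O(\theta^{-2})$. Thus on inner intervals $\mu_i(t)\to\mu(0,0)$ in probability. By Eq.~\ref{eq:score}, the weights $\gamma_{tm}^2\sigma_m^2/v^2$ of period $t$ sum to $\phi(t+1)-\phi(t)=O(r)$. The cells in inner intervals therefore have total weight at least $1-2/q-O(r)$. Since $\gamma_{tm}/v^2=O(1)$, the cells not played as $(C,C)$ have expected total weight $O(\E\ell)=o(1)$. Eq.~\ref{eq:foc} now yields
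\begin{equation}\label{eq:incentive}
-\E[u_1\bar Q_1+u_2\bar Q_2]\ge\frac{2v}{\theta}\Big(\mu(0,0)(1-2/q)-o(1)\Big).
\end{equation}

\medskip\noindent\emph{Step 3: a pathwise bound.}
Let $\mathcal G$ be the event that
\[
|\hat s_i(I)-s_i(I)-d_i(I)|\le\eta\,(1+d_i(I))\quad\text{for both $i$ and all intervals $I$}.
\]
We show that its complement has negligible probability. The expression inside the absolute value equals $X/(v\theta|I|)$, where $X=\sum_I(Y^i_{tm}-\gamma_{tm})\one\{a_i^m(t)=D\}$. Each summand has conditional mean zero and range $O(\gamma_{tm})$, and $\gamma_{tm}=O(r)$. Take $\nu$ to be a sufficiently small constant multiple of $\eta/r$. Applying Hoeffding's lemma cell by cell gives
\[
\E\exp\Big(\pm\nu X-\nu\eta\sum\nolimits_I\gamma_{tm}\one\{a_i^m(t)=D\}\Big)\le1 .
\]
So each of the finitely many inequalities fails with probability at most $2\exp(-\nu\eta v\theta|I|)$, which is negligible.

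Let $s^n$ be the $\mathbb R^2$-valued step function on $[0,1)$ that equals $s(I)=(s_1(I),s_2(I))$ on each interval $I$ of level $n$. Define the \emph{energy} $\mathcal E=\|s^q\|^2$, using the $L^2$ norm. Each $s^n$ is the orthogonal projection of $s^q$ on the step functions of level $n$. Therefore
\begin{equation}\label{eq:energy}
\|s^n\|^2\le\mathcal E,\qquad\sum_{n=1}^q\|s^n-s^{n-1}\|^2\le\mathcal E .
\end{equation}

Suppose $\mathcal G$ holds, and put $\tilde d_i=(\hat s_i-s_i)^+$ on each interval. Then $|\hat s_i-(s_i+\tilde d_i)|\le\eta$ and $|\min\{d_i,1\}-\min\{\tilde d_i,1\}|\le2\eta$. So the multipliers used on an inner interval $I$ are within $C_2\eta$ of those in Definition~\ref{def:rule} at the point $(s(I^-),\tilde d(I^-))$. Now
\[
Q_i^n=\sum_{I\text{ inner}}|I|\,\big(\mu_is_i(I)+\beta_is_j(I)\big).
\]
Replace $s(I)$ by $s(I^-)$ in this sum. Since $I$ and $I^-$ have the same parent, the triangle inequality gives
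\[
\sum_{I\text{ inner}}|I|\,|s(I)-s(I^-)|\le2\|s^n-s^{n-1}\|.
\]
The multipliers are bounded, so Eq.~\ref{eq:admissible} implies
\[
Q_i^n-\bar kQ_j^n\le(1-\bar k)\frac{1+\mathcal E}2+C_3\big(\eta\sqrt{\mathcal E}+\|s^n-s^{n-1}\|\big).
\]
By Eq.~\ref{eq:energy}, the average of $\|s^n-s^{n-1}\|$ over $n$ is at most $\eta\sqrt{\mathcal E}$. Hence, on $\mathcal G$,
\[
\bar Q_i-\bar k\bar Q_j\le(1-\bar k)(1+C_4\eta)\frac{1+\mathcal E}2\qquad(i=1,2).
\]

Because $k\le\bar k<1$, the inequality $u_i+\bar ku_j\le0$ holds cell by cell. Put $\xi_i=-(u_i+\bar ku_j)/(1-\bar k^2)\ge0$. Then $u_i=-\xi_i+\bar k\xi_j$ and $\ell=(1-\bar k)(\xi_1+\xi_2)$. On $\mathcal G$ we obtain
\begin{equation}\label{eq:path}
-(u_1\bar Q_1+u_2\bar Q_2)=\sum_i\xi_i(\bar Q_i-\bar k\bar Q_j)\le(1+C_4\eta)\,\ell\,\frac{1+\mathcal E}2 .
\end{equation}
The left side is always $O(1/v)$, so the complement of $\mathcal G$ contributes negligibly to its expectation.

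\medskip\noindent\emph{Step 4: the energy rarely exceeds one.}
Let $\mathbf z$ be the vector with coordinates $\theta\sqrt{|I|}\,s_i(I)$, over both players and all intervals of level $q$. Its dimension is fixed, and $|\mathbf z|=\theta\sqrt{\mathcal E}$. For a fixed unit vector $\mathbf e$, the product $\langle\mathbf e,\mathbf z\rangle$ is a martingale sum. Its increments are $O(\sqrt r)$, and its conditional variances total at most $1+O(r)$. Hence
\[
\E e^{\theta\langle\mathbf e,\mathbf z\rangle}\le\exp\Big(\tfrac12\theta^2\big(1+O(\theta\sqrt r)\big)\Big)=O(r^{-1/2}).
\]
Take a finite set of unit vectors such that $\max_{\mathbf e}\langle\mathbf e,\mathbf z\rangle\ge|\mathbf z|/(1+\eta)$ for all $\mathbf z$. Markov's inequality gives $\Pr(\sqrt{\mathcal E}\ge(1+\eta)\rho)=O(r^{\rho-1/2})$, uniformly in $\rho>0$. Integrating over $\rho\ge1+\eta$, we get
\[
\E\big(\mathcal E-(1+\eta)^4\big)^+=O(r^{1/2+\eta})=o(v/\theta).
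\]
Since $\ell$ is bounded, $\E[\ell\mathcal E]\le(1+\eta)^4\E\ell+o(v/\theta)$. Together with Eqs.~\ref{eq:incentive} and \ref{eq:path}, this shows
\[
(1+C_4\eta)(1+\eta)^4\,\frac{\E\ell}2\ge\frac v\theta\Big(\mu(0,0)(1-2/q)-o(1)\Big).
\]
Let $\delta\to1$ and then $q\to\infty$.
\end{proof}

It remains to exhibit good rules.

\begin{lemma}\label{lem:rules}
(i) For $k\in(0,1)$, the constant rule $\mu=\sqrt{1+k^2}/(1+k)$, $\beta=2k\mu/(1+k^2)$ is $k$-admissible.

(ii) The following rule is $\frac13$-admissible and has $\mu(0,0)=1$:
\[
\mu(z,d)=\min\{(1-z)^+,2\},\qquad\beta(z,d)=\max\Big\{1-d,\ \frac{1+\mu(z,d)}2\Big\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:rules}.

\subsection{Verifying the Long-Review Strategy}

The next lemma, proved in Appendix~\ref{app:test}, shows that the final test deters every deviation with a small total gain.

\begin{lemma}\label{lem:test}
The following hold for $\delta$ near one. First, $\Psi(z)=\bar\Psi$ for all $z\ge\alpha$. Second, let $S$ be a set of cells in the first $K$ blocks whose gain $\gamma(S)=\sum_S\gamma_{tm}$, with time counted from period $0$, is at most $Kh$. Then
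\[
\E_S\Psi(\Xi_K)-\E_\emptyset\Psi(\Xi_K)\ge(1+\varepsilon)\gamma(S).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose Eq.~\ref{eq:mild} holds, and fix $\varepsilon\in(0,1/2)$. For $\delta$ near one, the long-review strategy pair is a Nash equilibrium. Both players always cooperate in $A$, and each loses at most
$\big(\frac{1+2\varepsilon}{1-\varepsilon}+o(1)\big)\Lambda(\delta)$.
If Eq.~\ref{eq:mild} fails, then for no $\delta$ is there a Nash equilibrium in which both players always cooperate in $A$.
\end{theorem}

\begin{proof}
\emph{Step 1: the strategy is well defined.}
An alarm has probability $\negl$ under $\emptyset$ and $1-\negl$ under $S_B$. So Eq.~\ref{eq:recursion} has a unique solution. Let $\Psi_n(z)=\E_\emptyset\Psi(z+\Xi_K-\Xi_n)$. Backward induction gives, uniformly in $z$,
\begin{align}
V_n(z)&=W-\Delta^{K-n}(W-V_R)-\Delta^{-n}\Psi_n(z)+\negl,\label{eq:Vn}\\
w_n(z)&=V_n(z)-(1-\Delta)W-\bar G_B+\E_\emptyset F_A+\negl.\label{eq:wn}
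\end{align}
Since $\Delta^{-n}\Psi_n\le1/\theta$, we have $V_n=W-o(1)$. The promise after an alarm is therefore $W-(\bar G_B+F_A)/\Delta+o(1)$. It lies in $[(V_R+V_P)/2,V_R]$, by Eq.~\ref{eq:tau} and because $\bar G_B$ is bounded away from zero. The promise $V_K(z)\in[V_R-1/\theta,V_R]$ lies in the same interval. Thus $j$ always enters the block strategy at $R$ with probability at least $1/2$.

\medskip\noindent\emph{Step 2: payoffs and excesses.}
Let $j$ use the long-review strategy. Assign the promise $V_n(z)$ to review block $n$ with record $z$, and define the excess as before. Take any strategy of $i$. Condition on her randomizations and on the indicators of the errors in her signals, which are independent of $j$'s randomizations and errors. Her set of defections in block $n$ is then a function of $j$'s states up to and including block $n$. By telescoping, her payoff is
\begin{equation}\label{eq:telescope}
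V_0(0)+\sum_{n\ge0}\Delta^n\,\E[\text{excess in block }n].
\end{equation}
By Eq.~\ref{eq:recursion} and Proposition~\ref{prop:block}, standard sets have excess exactly zero at every state. The long-review strategy uses only standard sets, so it earns $V_0(0)$. By Eq.~\ref{eq:Vn},
\[
W-V_0(0)\le\frac{1+2\varepsilon}{\chi}+O(\Delta^K\alpha)=\Big(\frac{1+2\varepsilon}{1-\varepsilon}+o(1)\Big)\frac v\theta .
\]

By Eqs.~\ref{eq:Vn} and \ref{eq:wn}, $\Delta^n$ times the excess of any set $S$ in review block $n$ equals
\begin{equation}\label{eq:excess}
\Delta^n\Gamma(S)-\E_S\big[\one\{Z<h\}\big(\Psi_{n+1}(z+\Delta^nZ)-\Psi_n(z)\big)\big]+\negl,
\end{equation}
where
\[
\Gamma(S)=G(S)-\E_S\big[\one\{Z\ge h\}(\bar G_B+F_A-\E_\emptyset F_A)\big].
\]
The term in parentheses is at least $\bar G_B/2$, so $\Gamma(S)\le G(S)$. If $G(S)\ge2h$, an alarm has probability $1-\negl$. In that case Lemma~\ref{lem:fines} gives $\Gamma(S)\le\negl$, and $\Gamma(S)\le-\Omega(r)$ unless $S=S_B$. In particular, $\Gamma(S)\le2h$ for every $S$.

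\medskip\noindent\emph{Step 3: no deviation is profitable.}
Until $j$ first reaches $P$, he cooperates everywhere. Under our conditioning, $i$ therefore follows a deterministic plan $S_0,S_1,\dots$ until then. Excesses outside review are nonpositive. So the sum in Eq.~\ref{eq:telescope} is nonpositive if $S_0,\dots,S_{K-1}$ are all standard. Otherwise let $n^*<K$ be the first block with a nonstandard set. We show that the sum is negative.

Suppose first that $S_n=S_B$ for some $n<n^*$. Review blocks before $n^*$ have zero excess, and later review blocks are reached with negligible probability. With probability at least $2^{-K}(1-\negl)$, player $j$ is at $R$ in block $n^*$ and has never been at $P$. By Proposition~\ref{prop:block}, the sum is at most $\negl-\Omega(2^{-K}\Delta^Kr)$. This is negative because $K=O(\log\theta)$.

Suppose now that $S_n=\emptyset$ for all $n<n^*$. It suffices to sum over review blocks. Let $l\ge n^*$ be the first block before $K$ with $G(S_l)\ge h/2$, and let $l=K$ if there is none. An alarm before block $l$ has negligible probability. Put $\gamma^*=\sum_{n<l}\Delta^nG(S_n)\le Kh$. By Eq.~\ref{eq:excess} and Lemma~\ref{lem:test}, the blocks before $l$ contribute
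\[
\gamma^*-\big(\E\Psi_l(\Xi_l)-\Psi_0(0)\big)+\negl\le-\varepsilon\gamma^*+\negl .
\]
If $l>n^*$, then $\gamma^*=\Omega(\Delta^Kr)$. This settles the case $l=K$. Two cases remain.

If $G(S_l)\ge2h$, the review ends after block $l$ except with negligible probability. The blocks from $l$ on contribute $\Delta^l\Gamma(S_l)+\negl$. Either $l>n^*$ or $S_l$ is nonstandard, so the total is at most $\negl-\Omega(\Delta^Kr)<0$.

If $h/2\le G(S_l)<2h$, let $\rho$ be the probability of no alarm under $S_l$. The $\Gamma$ terms of Eq.~\ref{eq:excess} contribute at most $2Kh-(1-\rho)\Delta^K\bar G_B/2+\negl$ in total. Outside a negligible event, every record $\Xi_n$ with $n>l$ is at least $\Delta^Kh/2-\alpha\ge2\alpha$. For such a record, $\Psi_n(\Xi_n)=\bar\Psi-\negl$ by Lemma~\ref{lem:test}. So the subtracted expectations in Eq.~\ref{eq:excess} total
\[
\E\Psi_l(\Xi_l)-\Psi_0(0)+\rho\big(\bar\Psi-\E\Psi_l(\Xi_l)\big)+\negl\ \ge\ \rho\bar\Psi-\Psi_0(0)+\negl .
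\]
The sum is therefore at most $2Kh+\Psi_0(0)-\min\{\Delta^K\bar G_B/2,\bar\Psi\}+\negl$. This is negative, because the minimum is $\Omega(\theta^{-5})$ and the other terms are $O(Kr^{1/4})$.

\medskip\noindent\emph{Step 4: necessity of Eq.~\ref{eq:mild}.}
Suppose both players always cooperate in $A$ in some Nash equilibrium. By full support, $j$ continues to do so after any deviation of $i$. Defecting everywhere thus gives her at least $W_A+\sum_Ax_m$. If Eq.~\ref{eq:mild} fails, this is at least $W$. Both equilibrium payoffs are then at least $W$, so both players always cooperate in every market. But then defecting everywhere is profitable, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:contact}]
The lower bound follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:rules}, with $\bar k=\max\{k,1/3\}$. For the upper bound, apply Theorem~\ref{thm:upper} with $A=\emptyset$ and let $\varepsilon\to0$. This equilibrium survives under communication, since the players can send constant messages and ignore what they receive.

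For identical markets, $\Lambda(\delta)/M$ is proportional to $1/\sqrt M$. Hence
\[
\limsup_{\delta\to1}\frac{L_{M'}(\delta)/M'}{L_M(\delta)/M}\le\frac{\sqrt{M/M'}}{\kappa(k)} .
\]
The right side is below one under the hypotheses of (i) or (ii). The remaining claims follow from $L\sim\Lambda$ and Eq.~\ref{eq:Lambda}.
\end{proof}

\section{Discussions}

The square root comes from pooling evidence. A test on a record with standard deviation $v$ deters small deviations at an expected cost of about $v/\theta$. Separate tests in separate markets pay the sum of the standard deviations. A joint test pays the standard deviation of the sum. The factor $\theta$ reflects the use of a rare and heavy punishment. Since payoffs are bounded, the probability of that punishment cannot be much below $\sqrt{1-\delta}$.

The lower bound must exclude subtler schemes. Punishing earns the punisher up to $k$ per unit of damage, and the players might hope to recycle this gain as a reward. But a rewarded punisher would want to pretend to have seen bad signals. The multiplier $\beta$ prices that temptation. With $\beta=0$, constant rules give only $(1-k)/\sqrt{1+k^2}$, which tends to zero as $k\to1$.

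A player might also test her rival's honesty by defecting in secret, as in Rahman's work on monitoring the monitor \cite{Rah}. The variables $d_i$ account for such tests. Finally, multipliers can depend only on the past, while Eq.~\ref{eq:admissible} concerns the current noise. We bridge this gap with the familiar energy-increment argument: a path of bounded energy changes little at most time scales.

When $k\le1/3$, Theorem~\ref{thm:main} implies that communication does not reduce the least loss to first order, whereas joining markets does. Our proof of this relies on independent errors. With correlated signals, communication can raise collusive profits \cite{AK}.

\subsection{Related literature}

Bernheim and Whinston \cite{BW} established the irrelevance of contact between identical markets under perfect monitoring. Under public monitoring, Matsushima \cite{Mat01} obtains approximate efficiency with many markets, and Kobayashi and Ohta \cite{KO} study optimal collusion. Our model and the split into $A$ and $B$ markets come from Iwasaki et al.\ \cite{ISYY}. Their strategies are simpler than ours, allow correlated errors, and come with an explicit bound on $\delta$. Their comparison is made within belief-free equilibria \cite{EV,EHO}, and gEV needs at least three markets to beat EV.

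Review strategies go back to Radner \cite{Rad}, and the economy of reusing one punishment goes back to Abreu, Milgrom, and Pearce \cite{AMP}. Fuchs \cite{Fuc} applies that idea to private evaluations. Matsushima \cite{Mat04} and Yamamoto \cite{Yam} combine reviews with belief-free incentives under conditional independence. Our construction builds on these works. The folk theorem of Sugaya \cite{Sug} concerns limit payoffs, which do not distinguish one market from several in our setting.

H\"orner and Takahashi \cite{HT} study rates of convergence under perfect and public monitoring. Sugaya and Wolitzky \cite{SW23,SW25} bound incentives in games where a mediator observes the signals. Their paper \cite{SW25} is the closest to ours in method. It identifies the order of the loss, including the logarithmic gain from reviews, and it bounds incentives through large deviations of likelihood-ratio martingales. We use that idea in Step~4 of Theorem~\ref{thm:lower}. We add the constraints that arise when the players themselves hold the signals, the history-dependent multipliers that combine them, and a matching equilibrium without a mediator.

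\section{Conclusions}

With conditionally independent private signals and sufficiently patient players, two identical markets support more collusion per market than any equilibrium of one. If a defector gains at most a third of what the victim loses, the least loss is asymptotic to $\Lambda(\delta)$ for any fixed set of possibly asymmetric markets. Three questions remain open here. We do not know the exact constant for $k>1/3$, and we do not claim that $1/3$ is a true threshold. We give no explicit bound on how patient the players must be. And both halves of the proof use independence between the players' errors.

\appendix

\section{Proof of Lemma~\ref{lem:fines}}\label{app:fines}

\begin{proof}
Let $Z_*$ be one of $Z_A,Z_B,Z'_B$, with mean $G_*=G_*(S)$, and consider a bounded cap $H\ge4\alpha$. Outside a negligible event, $2(Z_*+\alpha)\in[2G_*,2G_*+4\alpha]$. Hence $\E_\emptyset f_H(Z_*)=2\alpha+\negl$. Up to a negligible term, the net fine $\E_Sf_H(Z_*)-\E_\emptyset f_H(Z_*)-G_*$ is
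\[
\begin{cases}
\text{equal to }G_*&\text{if }2G_*+4\alpha\le H,\\
\text{equal to }H-2\alpha-G_*&\text{if }2G_*\ge H,\\
\text{at least }H-6\alpha-G_*&\text{in between.}
\end{cases}
\]
Every cell of a block has gain $\Omega(r)$.

For $Z_A$, the cap is $\bar G_A+8\alpha$. If $S$ has no cell in $A$, the net fine is exactly zero. Otherwise it is at least $\min\{G_A(S),2\alpha\}-\negl=\Omega(r)$.

For $Z_B$, the net fine at $S_B$ is continuous in $H$. It equals $H-2\alpha-\bar G_B+\negl$ on $[\bar G_B,\bar G_B+4\alpha]$. So it is exactly zero for some $H=\bar G_B+2\alpha+\negl$. With this cap, and up to negligible terms, the three cases give $G_B(S)$, $\bar G_B-G_B(S)$, and at least $H/2-6\alpha$. Each is $\Omega(r)$ if $S\cap S_B$ is neither $\emptyset$ nor $S_B$. The same argument applies to $Z'_B$. Adding the parts for $A$ and $B$ proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

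\begin{proof}
(i) The left side of Eq.~\ref{eq:admissible} equals $(1-k)(s_1+ks_2)/\sqrt{1+k^2}$. This is at most $(1-k)|s|\le(1-k)(1+|s|^2)/2$.

(ii) Both functions are bounded and Lipschitz. Since $(1+\mu)/2\ge1/2$, they depend on $d$ only through $\min\{d,1\}$. In this proof write $a=s_1$, $b=s_2$, and $e_i=1-d_i\le1$. Then
\[
\mu_1=\min\{(e_2-b)^+,2\},\qquad\mu_2=\min\{(e_1-a)^+,2\},\qquad\beta_i=\max\{e_i,(1+\mu_i)/2\}.
\]
We must show that
\[
\Phi=1+a^2+b^2-3a\mu_1-3b\beta_1+a\beta_2+b\mu_2\ge0 .
\]
Note that $\mu_2\le(1-a)^+$. Also, if $\mu_1>0$, then $\mu_1+b\le e_2\le\min\{1,\beta_2\}$.

\medskip\noindent\emph{Case 1: $a\ge0$ and $b\ge0$.} Here $\mu_2\ge e_1-a$. Suppose $\mu_1>0$. Using $\beta_2\ge\mu_1+b$ and then $\mu_1\le1-b$, we get
\[
\Phi\ge(1-a)^2+b^2+3ab-3b\beta_1+b\mu_2 .
\]
If $\beta_1=e_1$, this is at least $(1-a-b)^2$. Otherwise $\beta_1\le1-b/2$, and it is at least $(1-a-3b/2)^2+b^2/4$.

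Suppose $\mu_1=0$. If $\beta_1=1/2$, then $\Phi\ge1+b^2-3b/2>0$. Otherwise $\beta_1=e_1\in[1/2,1]$. Since $\beta_2\ge(1+e_1-a)/2\ge e_1-a/2$, we get
\[
\Phi\ge(1-e_1^2)+(b-e_1-a/2)^2+a^2/4\ge0 .
\]

\medskip\noindent\emph{Case 2: $a\ge0>b$.} If $\mu_1=0$, then $\Phi>0$ because $\mu_2\le1<3\beta_1$. Otherwise $\mu_1\le1+|b|$, and
\[
\Phi\ge1+a^2+b^2-2a\mu_1-a|b|+|b|\big(\tfrac32(1+\mu_1)-(1-a)^+\big).
\]
The right side is affine in $\mu_1$ and positive at $\mu_1=0$. At $\mu_1=1+|b|$ it equals
\[
(1-a)^2+3|b|(1-a)+\tfrac52b^2-|b|(1-a)^+ .
\]
This is nonnegative for $a\le1$. For $a>1$ it equals $(1-a+3|b|/2)^2+b^2/4$.

\medskip\noindent\emph{Case 3: $a<0\le b$.} Here $\mu_1\le(1-b)^+$, $e_2\le\mu_1+b$, and $\beta_1\le1$. If $\mu_2=2$, then $\beta_2=3/2$ and
\[
\Phi\ge1+a^2-\tfrac32|a|+b^2-b\ge\tfrac3{16}.
\]
So assume $\mu_2<2$.

Suppose $\beta_1=e_1$. Then $e_1\in[1/2,1]$, $\mu_2=e_1+|a|$, and
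\[
\Phi=(1-e_1^2)+(b-e_1)^2+a^2+|a|(b+3\mu_1-\beta_2).
\]
If $\beta_2=e_2$, every term is nonnegative. Otherwise $\beta_2=(1+e_1+|a|)/2$, and
\[
\Phi\ge\big(b-e_1+\tfrac12|a|\big)^2+\tfrac14\big(|a|-1+e_1\big)^2+(1-e_1^2)-\tfrac14(1-e_1)^2\ge0 .
\]

Suppose $\beta_1=(1+\mu_1)/2$. Let $\Phi_0=1+b^2-\frac32b(1+\mu_1)$. Checking $\mu_1=0$ and $\mu_1=1-b$ shows that $\Phi_0\ge1/10$.

If $\beta_2=e_2$, then $\Phi\ge\Phi_0+a^2+2|a|\mu_1-|a|b$. This bound is affine in $\mu_1$. It equals $(|a|-b/2)^2+\frac34(1-b)^2+\frac14$ at $\mu_1=0$, and $(|a|+1-3b/2)^2+b^2/4$ at $\mu_1=1-b$.

If instead $\beta_2=(1+\mu_2)/2$, then
\[
\Phi=\Phi_0+a^2-\tfrac12|a|+3|a|\mu_1+\mu_2\big(b-\tfrac12|a|\big).
\]
For $b\ge|a|/2$ this is at least $\frac1{10}-\frac1{16}$. For $b<|a|/2$, use $\mu_2\le1+|a|$ to get
\[
\Phi\ge\big(1-|a|+\tfrac12a^2\big)+\big(b^2-\tfrac12b\big)\ge\tfrac12-\tfrac1{16}.
\]

\medskip\noindent\emph{Case 4: $a<0$ and $b<0$.} We have $\mu_2\le1+|a|$, $\beta_2\le1+|a|/2$, and $3\beta_1\ge1$. Hence
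\[
\Phi\ge\big(1-\tfrac12|a|\big)^2+\big(|b|-\tfrac12|a|\big)^2\ge0 .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

\begin{proof}
Write $\Psi(z)=\min\{\bar\Psi,\psi e^{\chi z}\}$, so that $\psi\chi\,\E_\emptyset e^{\chi\Xi_K}=1+2\varepsilon$. Let $z_0$ solve $\psi e^{\chi z_0}=\bar\Psi$. Each score is $O(r)$, and $\chi r\to0$. The variance of $\Xi_K$ is $v^2(1-\Delta^{2K})$. Hence
\[
\log\E_\emptyset e^{\chi\Xi_K}=\tfrac12(1-\varepsilon)^2\theta^2+o(\theta^2).
\]
Since $\log(\chi\bar\Psi)=\theta^2/2+O(\log\theta)$, we get
\[
\frac{z_0}{v\theta}\to\frac{1+(1-\varepsilon)^2}{2(1-\varepsilon)}>1 .
\]
So $v\theta\le z_0\le\alpha$ for $\delta$ near one, which proves the first claim.

Take a set $S'$ with $\gamma(S')\le2v$ and add a new cell $(t,m)$ to it. Let $X$ be the sum of the scores of all other cells. Let $z_-<z_+$ be the two values of the score of the new cell; they differ by $\gamma_{tm}/(2p_m-1)$. The addition raises $\E\Psi(\Xi_K)$ by
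\[
(2p_m-1)\,\E_{S'}\big[\Psi(X+z_+)-\Psi(X+z_-)\big]\ge(1-o(1))\,\gamma_{tm}\,\psi\chi\,\E_{S'}\big[e^{\chi X}\one\{X\le z_0-z_+\}\big].
\]
Tilt the law of the scores by $e^{\chi X}$. They remain independent. Each mean rises by $(1+o(1))\chi$ times the variance, and each variance changes by a factor $1+o(1)$. So under the tilted law, $X$ has mean at most $2v+(1-\varepsilon+o(1))v\theta$ and variance $O(v^2)$. By Chebyshev's inequality, the event $X\le z_0-z_+$ has tilted probability $1-o(1)$.

Each defection multiplies $\E e^{\chi X}$ by $1+(1+o(1))\chi\gamma\ge e^{\chi\gamma/2}$, where $\gamma$ is the gain of its cell. Omitting one cell from $\Xi_K$ changes $\E_\emptyset e^{\chi\Xi_K}$ by a factor $1+o(1)$. Hence, for $\delta$ near one, the addition raises $\E\Psi(\Xi_K)$ by at least
\begin{equation}\label{eq:increment}
(1+\varepsilon)\,\gamma_{tm}\,e^{\chi\gamma(S')/2}.
\end{equation}

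Now build $S$ one cell at a time. No addition lowers $\E\Psi(\Xi_K)$, because $\Psi$ is nondecreasing. If $\gamma(S)\le2v$, summing Eq.~\ref{eq:increment} gives the claim.

If $2v<\gamma(S)\le2\alpha$, consider the cells added while the accumulated gain lies in $[v,2v]$. Their gains total at least $v/2$. By Eq.~\ref{eq:increment}, they raise the expectation by at least $(v/2)e^{\theta/4}$. This exceeds $4\alpha$ for $\delta$ near one.

If $2\alpha<\gamma(S)\le Kh$, then $\Xi_K\ge\alpha$ outside a negligible event. The increase is at least $\bar\Psi-(1+2\varepsilon)/\chi-\negl=\Omega(\theta^{-5})$, which exceeds $2Kh$.
\end{proof}

\end{document}
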